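# A short proof of stationarity of limit points in the Lagrange and barrier function algorithm for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Dang and Xu showed that, for a fixed positive barrier parameter, every limit point of their Lagrange and barrier function algorithm, run with exact multipliers and exact line search, is a stationary point of the barrier problem. No concavity of the objective function is needed. This paper gives a short, self-contained proof of that theorem. One derivative estimate along the search segment shows that the search direction tends to zero. One identity for matrices of rank one then gives both the positivity of a limit point and its Lagrange multipliers. We also give a short proof that their procedure for computing the multipliers, with exact line search, converges from every positive starting point.

*Keywords:* Traveling salesman problem; Entropy barrier; Lagrange multiplier; Line search; Matrix scaling

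## 1. Introduction

The traveling salesman problem (TSP) asks for a shortest closed tour through $n$ cities. In Hopfield and Tank (1985), tours were encoded as permutation matrices and a quadratic energy was minimized over a continuous relaxation. In Xu (1994), the row and column constraints were enforced by Lagrange multipliers and the sign constraints by an entropy barrier. The related softassign algorithm was analyzed in Rangarajan, Yuille and Mjolsness (1999) for objectives that are strictly concave along the constraints.

In Dang and Xu (2001), a line search made concavity unnecessary. The main result there, Theorem 3, states that for a fixed barrier parameter every limit point of the iterates is stationary. Its proof bounds the iterates away from the boundary, shows that the line search map is closed, and extracts nested subsequences. It also relies on two facts asserted without proof: the products of the scaling factors are bounded, and the search direction is continuous.

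The iteration is an instance of the generalized conditional gradient method of Mine and Fukushima (1981). The shortest earlier arguments known to us come from that theory and work with the optimality gap of a linearized subproblem; see Beck (2017, Chapter 13), Lê-Huu and Alahari (2021) and Yagishita (2025). Rates for strongly convex regularizers appear in Ghadimi (2019) and Lê-Huu and Alahari (2021). In Marks, Rioux and Passeggeri (2026), Ghadimi's analysis was applied to the same iteration, with a constant step, for entropic Gromov–Wasserstein problems.

In this paper we prove the theorem of Dang and Xu directly, with no subproblem, gap function or boundary estimate. The proof uses two facts: the logarithm has slope at least one on $(0,1]$, and a matrix of rank one with nonzero total sum is determined by its row and column sums. As in the original theorem, the multipliers and line searches are exact, and the conclusion concerns limit points. We also reprove their Theorem 4, on the multiplier procedure with exact line search, and obtain convergence of that whole sequence. The references serve only for attribution; no proof below depends on them.

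Section 2 describes the barrier problem and gives a criterion for stationarity. Section 3 states the algorithm and proves the main theorem. Section 4 treats the multiplier procedure, and Section 5 concludes.

## 2. The barrier problem

Let $P$ be the compact convex set of nonnegative $n\times n$ matrices whose rows and columns all sum to one. We write $\langle x,y\rangle=\sum_{i,j}x_{ij}y_{ij}$ and $\|x\|^2=\langle x,x\rangle$. Logarithms and inequalities are taken entrywise.

For distances $d_{ij}$ and a real parameter $\rho$, the relaxed TSP objective is

$$
e_0(v)=\sum_{i,j,l}d_{ij}\,v_{il}\,v_{j,l+1}-\frac{\rho}{2}\sum_{i,j}v_{ij}^2, \tag{1}
$$

where the index $n+1$ is read as $1$. We use only that $e_0$ is continuously differentiable near $P$ and that, for some $M\ge0$,

$$
\|\nabla e_0(x)-\nabla e_0(y)\|\le M\|x-y\|,\qquad x,y\in P.
$$

Every quadratic function has this property, so nothing is required of $d_{ij}$ or $\rho$.

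Fix $\beta>0$. With $0\ln0=0$, the barrier problem is

$$
\min_{v\in P}\ e(v)=e_0(v)+\beta\sum_{i,j}(v_{ij}\ln v_{ij}-v_{ij}). \tag{2}
$$

The function $e$ is continuous on $P$, so its minimum $e_{\min}$ is finite. A point $v\in P$ is a *stationary point* of (2) if $v>0$ and there are multipliers $\lambda^r,\lambda^c\in\mathbb R^n$ with

$$
\frac{\partial e_0(v)}{\partial v_{ij}}+\lambda_i^r+\lambda_j^c+\beta\ln v_{ij}=0\qquad\text{for all }i,j. \tag{3}
$$

Define the positive continuous functions

$$
\alpha_{ij}(v)=\exp\Big(\frac1\beta\,\frac{\partial e_0(v)}{\partial v_{ij}}\Big).
$$

Say that a matrix has *product form* if its entries are $1/(r_ic_j)$ for some positive vectors $r$ and $c$. The substitution $\lambda^r=\beta\ln r$, $\lambda^c=\beta\ln c$ shows that $v\in P$ is stationary exactly when the matrix $(\alpha_{ij}(v)v_{ij})$ has product form.

**Lemma 1.** *Let $B$ be a limit of matrices of product form. If the row and column sums of $B$ are positive, then $B$ has product form.*

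**Proof.** Write $R_i$, $C_j$ and $S$ for the row sums, column sums and total sum of a matrix. Every matrix of product form satisfies

$$
S\,B_{ij}=R_i\,C_j,
$$

since both sides equal $(r_ic_j)^{-1}\big(\sum_l r_l^{-1}\big)\big(\sum_l c_l^{-1}\big)$. This identity passes to the limit. For the limit matrix, take $r_i=S/R_i$ and $c_j=1/C_j$. □

The identity is the familiar independence formula for contingency tables. Related facts about limits of scaled matrices are used in Pretzel (1980).

## 3. The algorithm

For $v\in P$, consider the equations

$$
\sum_{j}\frac{1}{r_ic_j\alpha_{ij}(v)}=1\quad\text{for all }i,\qquad
\sum_{i}\frac{1}{r_ic_j\alpha_{ij}(v)}=1\quad\text{for all }j. \tag{4}
$$

They always have a positive solution $(r,c)$, as shown in Section 4. Any such solution gives a positive point $h\in P$ with entries

$$
h_{ij}=\frac{1}{r_ic_j\alpha_{ij}(v)}. \tag{5}
$$

The next lemma shows that a step of one fixed length toward $h$ lowers $e$ by a definite amount.

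**Lemma 2.** *Let $v\in P$ be positive, let $h$ be given by (4) and (5), and let $\tau=\beta/(\beta+M)$. Then*

$$
e\big(v+\tau(h-v)\big)\le e(v)-\frac{\beta\tau}{2}\,\|h-v\|^2 .
$$

**Proof.** Put $p=h-v$ and $y=v+\theta p$, where $0\le\theta\le1$. By (5),

$$
\frac{\partial e_0(v)}{\partial v_{ij}}+\beta\ln h_{ij}=-\beta\ln r_i-\beta\ln c_j .
$$

The rows and columns of $p$ sum to zero, so $\langle\nabla e_0(v)+\beta\ln h,\,p\rangle=0$. Subtracting this from $\frac{d}{d\theta}e(y)=\langle\nabla e_0(y)+\beta\ln y,\,p\rangle$ gives

$$
\begin{aligned}
\frac{d}{d\theta}e(y)&=\langle\nabla e_0(y)-\nabla e_0(v),\,p\rangle-\beta\langle\ln h-\ln y,\,p\rangle\\
&\le\big(M\theta-\beta(1-\theta)\big)\|p\|^2 .
\end{aligned} \tag{6}
$$

The inequality holds because $y-v=\theta p$, $h-y=(1-\theta)p$, and the logarithm has slope at least one on $(0,1]$, which contains all entries of $h$ and $y$. Integrating (6) over $[0,\tau]$ proves the lemma. □

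For the fixed value $\beta$, the algorithm of Dang and Xu runs as follows.

**Step 0:** Take a positive point $v^0\in P$ and set $k=0$.

**Step 1:** Take any positive solution of (4) at $v=v^k$, and form $h^k$ by (5).

**Step 2:** Choose $\theta_k\in[0,1]$ to minimize $e(v^k+\theta(h^k-v^k))$, and set

$$
v^{k+1}=v^k+\theta_k(h^k-v^k). \tag{7}
$$

Increase $k$ by one and return to Step 1.

Every $v^k$ is a positive point of $P$, since (7) is a convex combination of two such points. The full method lowers $\beta$ once $\|h^k-v^k\|$ falls below a tolerance, and restarts from the current point. The theorem concerns the sequence obtained when $\beta$ is kept fixed.

**Theorem 1** (Dang & Xu, 2001, Theorem 3)**.** *Let $e_0$ be the function (1), with any $d_{ij}$ and $\rho$, or any other continuously differentiable function whose gradient is Lipschitz on $P$. For every $\beta>0$ and every positive $v^0\in P$, each limit point of the sequence (7) is a stationary point of (2).*

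**Proof.** The step $\theta_k$ does at least as well as $\tau$. Summing Lemma 2 over $k$ therefore gives

$$
\frac{\beta\tau}{2}\sum_{k=0}^{\infty}\|h^k-v^k\|^2\le e(v^0)-e_{\min}, \tag{8}
$$

so $h^k-v^k\to0$.

Let $v^k\to v^*$ along a subsequence. Then $h^k\to v^*$ along it too. The matrices $(\alpha_{ij}(v^k)h^k_{ij})$ have product form by (5), and along the subsequence they tend to $B=(\alpha_{ij}(v^*)v^*_{ij})$. Since $v^*\in P$ and $\alpha_{ij}(v^*)>0$, the row and column sums of $B$ are positive. By Lemma 1, $B$ has product form. Hence $v^*$ is positive and satisfies (3). □

We compare this proof with the conditional gradient argument. To reach (3), that argument has to

1. identify $h^k$ as the minimizer of a linearized subproblem;
2. bound the decrease of $e$ by the gap of that subproblem;
3. use lower semicontinuity to show that the gap vanishes at a limit point;
4. convert a zero gap into positivity and Lagrange multipliers.

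Here the calculation (6) replaces the first two steps, and Lemma 1 replaces the last two. Nothing has to be proved about the uniqueness, boundedness or continuity of solutions of (4).

By (8), the test $\|h^k-v^k\|<\epsilon$ is passed after at most $2(\beta+M)(e(v^0)-e_{\min})/(\beta\epsilon)^2$ updates. This bound is not new: it also follows from Lemma 1 and Theorem 1 of Lê-Huu and Alahari (2021). At $\theta=0$, the sign of (6) is the descent property in Lemma 2 of Dang and Xu (2001). What shortens the proof is to carry that calculation along the whole segment and then take the limit by Lemma 1.

We remark that the Lipschitz condition can be dropped, so that Theorem 1 holds for every $e_0$ that is continuously differentiable near $P$. Let $D$ be the diameter of $P$. For $0<t<1$, let $\omega(t)$ be the maximum of $\|\nabla e_0(x)-\nabla e_0(y)\|$ over $x,y\in P$ with $\|x-y\|\le tD$. For $\theta\le t$, the derivative in (6) is at most $D\omega(t)-\beta(1-t)\|p\|^2$. Thus

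$$
e(v^k)-e(v^{k+1})\ge t\big(\beta(1-t)\|h^k-v^k\|^2-D\omega(t)\big).
$$

The left side tends to zero, because $e(v^k)$ is nonincreasing and bounded below. Hence $\limsup_k\|h^k-v^k\|^2\le D\omega(t)/(\beta(1-t))$. Letting $t\to0$ gives $h^k-v^k\to0$, and the rest of the proof is unchanged.

## 4. Global convergence of the multiplier procedure

In this section we show that (4) has a positive solution and that the procedure of Dang and Xu converges to one. Fix $v$ and write $A_{ij}=1/\alpha_{ij}(v)>0$. The existence result is due to Sinkhorn (1964), and the proof below follows Djoković (1970).

**Lemma 3.** *The system (4) has a positive solution.*

**Proof.** The function $F(x)=\prod_jx_j\big/\prod_i(Ax)_i$ is continuous on the simplex $\{x\ge0:\sum_jx_j=1\}$, and it is positive exactly where $x>0$. So it attains its maximum at some $x>0$. Since $F$ is unchanged by positive scaling, this $x$ maximizes $F$ over the whole positive orthant. Differentiating $\ln F$ gives $1/x_j=\sum_iA_{ij}/(Ax)_i$. Then $r_i=(Ax)_i$ and $c_j=1/x_j$ solve (4). □

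For $z=(r,c)>0$, define

$$
H_{ij}=\frac{A_{ij}}{r_ic_j},\qquad u_i=\sum_jH_{ij}-1,\qquad w_j=\sum_iH_{ij}-1,
$$

and let $f(z)=\frac12\big(\sum_iu_i^2+\sum_jw_j^2\big)$. The search direction of Dang and Xu has components $r_iu_i$ and $c_jw_j$. It equals $T(z)-z$, where

$$
T(r,c)=\bigg(\Big(\sum_j\frac{A_{ij}}{c_j}\Big)_i,\ \Big(\sum_i\frac{A_{ij}}{r_i}\Big)_j\bigg).
$$

The positive solutions of (4) are exactly the fixed points of $T$. Starting from any $z^0>0$, the procedure is

$$
z^{k+1}=z^k+\mu_k\big(T(z^k)-z^k\big), \tag{9}
$$

where $\mu_k\in[0,1]$ minimizes $f$ on this segment.

The original proof controls the iterates through two auxiliary functions. We use boxes instead, which are the balls of the metric of Thompson (1963).

**Lemma 4.** *Let $z^*$ be a positive solution of (4) and let $t\ge1$. If one iterate of (9) lies in the box $K(z^*,t)=\{z:z^*/t\le z\le tz^*\}$, then so do all later iterates.*

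**Proof.** The map $T$ reverses the entrywise order, and $T(sz^*)=z^*/s$ for $s>0$. So $T$ maps the box into itself, and the box is convex. □

By Lemma 3 such a $z^*$ exists, and $z^0\in K(z^*,t)$ for large $t$. The iterates therefore stay in a compact set of positive vectors and have a limit point $\bar z>0$.

The values $f(z^k)$ are nonincreasing, so for every $k$ and every $\mu\in[0,1]$,

$$
f(\bar z)\le f(z^{k+1})\le f\big(z^k+\mu(T(z^k)-z^k)\big).
$$

Passing to the limit along a subsequence shows that $\mu=0$ minimizes $f(\bar z+\mu(T(\bar z)-\bar z))$ on $[0,1]$.

We now repeat the calculation in Lemma 3 of Dang and Xu (2001), with $H$, $u$ and $w$ evaluated at $\bar z$. Along this segment $H_{ij}$ becomes $H_{ij}/\big((1+\mu u_i)(1+\mu w_j)\big)$, whose derivative at $\mu=0$ is $-H_{ij}(u_i+w_j)$. Therefore

$$
0\le\frac{d}{d\mu}f\big(\bar z+\mu(T(\bar z)-\bar z)\big)\Big|_{\mu=0}=-\sum_{i,j}H_{ij}(u_i+w_j)^2 .
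$$

It follows that $u_i=s$ and $w_j=-s$ for a single number $s$ and all $i,j$. Both $\sum_iu_i$ and $\sum_jw_j$ equal $\sum_{i,j}H_{ij}-n$, so $s=0$. Thus $\bar z$ solves (4).

Finally, for every $t>1$ the box $K(\bar z,t)$ is a neighborhood of $\bar z$. It contains some iterate, and by Lemma 4 it contains all later ones. Hence $z^k\to\bar z$. We have proved the following result, which contains Theorem 4 of Dang and Xu (2001).

**Theorem 2.** *For every $v$ and every positive $z^0$, the sequence (9), with exact line search on $f$, converges to a positive solution of (4).*

## 5. Conclusions

For a fixed barrier parameter, exact multipliers and exact line search, the stationarity theorem of Dang and Xu follows from the estimate (6) and the identity $SB_{ij}=R_iC_j$. The argument covers the TSP objective for every $\rho$, and extends to every continuously differentiable objective. The multiplier procedure with exact line search converges as a whole sequence, because it cannot leave any box around a solution once it has entered it. Inexact multipliers, approximate line searches and the limit $\beta\to0$ have not been considered here.
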